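# The Breakdown Value of Deepest Regression under Vertical Contamination

Claude

*Autonomous unpublished manuscript*

The deepest regression has breakdown value $\frac13$ when the conditional median is linear and the outliers may be leverage points. In this paper we ask how much contamination it withstands when only the responses are affected, at a rate that does not depend on the regressors. For distributions on $\mathbb R^p$ with a strictly positive density we obtain an exact formula, which always gives $\frac12$ in simple regression. Under continuity and tail conditions the value is $\frac12$ in every dimension if the conditional mean is linear. Under the same conditions its infimum is $(3p-2)/(7p-6)$ if only the conditional median is assumed linear, and $p/(3p-2)$ if neither is.

*AMS subject classifications:* 62F35, 62J05, 46B20.
*Key words and phrases:* breakdown value, projection constant, regression depth, vertical outliers.

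## 1. INTRODUCTION

Consider a response $y$ and a vector $x\in\mathbb R^{p-1}$ of regressors, where $p\ge2$, and put $w=(x^t,1)^t$. A fit $\theta\in\mathbb R^p$ predicts $y$ by $w^t\theta$. The following criterion for comparing fits is due to Rousseeuw and Hubert [10].

**Definition 1.** For a distribution $F$ of $(x,y)$, let
$$\operatorname{rdepth}(\theta,F)=\inf_u F\big((w^t\theta-y)\,w^tu<0\big),$$
where $u$ runs through the unit vectors of $\mathbb R^p$ with $F(w^tu=0)=0$. A *deepest regression* (DR) fit $T^*(F)$ is any maximizer of this function.

If the maximum is not attained, we take a limit point, possibly infinite, of a maximizing sequence. Our results do not depend on these choices, nor on whether points lying on the fit are counted.

Let $\mathscr D$ be the class of distributions with a strictly positive density on $\mathbb R^p$. Let $\mathscr H\subset\mathscr D$ be the semiparametric model in which $\operatorname{med}(y\mid x)=w^t\tilde\theta$ for some $\tilde\theta$. Van Aelst and Rousseeuw [11] proved that $T^*$ has breakdown value $\frac13$ at every $H\in\mathscr H$. The contamination with which they attain this value sends $x$ to infinity. Often the regressors can be trusted and only the responses are in doubt. Does the DR then behave like the univariate median, which withstands any fraction below $\frac12$?

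**Definition 2.** Let $\mathscr G(H)$ be the set of distributions with the same $x$-marginal as $H$. The *vertical breakdown value* of the DR is
$$\varepsilon_V^*(H)=\inf\Big\{\varepsilon;\ \sup_{G\in\mathscr G(H)}\big\|T^*\big((1-\varepsilon)H+\varepsilon G\big)\big\|=\infty\Big\}.$$

Thus each response is replaced with probability $\varepsilon$ by a value that may depend on $x$ in any way. This scheme is known as Massart noise [5] or adaptive response contamination [4]. It differs from fixed-design breakdown (Mizera and Müller [9]), where the adversary also selects the design points to be attacked.

For unrestricted contamination, the maximum bias of the DR was studied by Adrover *et al.* [1], its error rates by Gao [6], and its finite-sample breakdown value by Zuo [12]. Amenta *et al.* [2] and Mizera [8] showed that the maximal depth is at least $1/(p+1)$, which gives a breakdown value of at least $1/(p+2)$ on $\mathscr D$. Closest to our setting, Diakonikolas *et al.* [4] obtained optimal error rates for a truncated regression depth, at the gaussian model and for small $\varepsilon$. To our knowledge, $\varepsilon^*_V$ has not been determined before, even at that model.

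Section 2 expresses $\varepsilon_V^*(H)$, for all $H\in\mathscr D$, through the metric on fits introduced in [11], and shows that it equals $\frac12$ when $p=2$. In Section 3 we relate it, under regularity conditions, to projections in a normed space. This gives the value $\frac12$ when the conditional mean is linear, and a lower bound exceeding $\frac37$ when the conditional median is linear. Section 4 shows that the bounds of Section 3 are sharp for every $p\ge3$, so that in multiple regression the answer to our question can be negative. Section 5 concludes, and two proofs are deferred to the Appendix.

## 2. VERTICAL BREAKDOWN VALUE

We identify $\xi=(\beta,\tau)\in\mathbb R^{p+1}$ with the affine function $\xi(x,y)=w^t\beta-\tau y$. A nonzero $\xi$, up to positive multiples, is an oriented hyperplane. The fit $\theta$ corresponds to $(\theta,1)$, so every $\xi$ with $\tau>0$ is a fit. We call $\xi$ *vertical* if $\tau=0$. Vertical hyperplanes are represented by the unit sphere $S$ of $\mathbb R^p$, which includes the constant functions $\pm1$. Put
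$$d_F(\xi,\xi')=F(\xi\xi'<0).$$
For two fits this is the double wedge distance of [11]. The depth of a fit is its distance to $S$, a point of view taken from [2].

For $H\in\mathscr D$ the function $d_H$ is a continuous metric on the unit sphere of $\mathbb R^{p+1}$, so it induces the usual topology. It satisfies $d_H(-\xi,\xi')=1-d_H(\xi,\xi')$.

**Definition 3.** For $H\in\mathscr D$, a fit $\theta$ and $u\in S$, let
$$\Gamma_H(\theta,u)=\inf_{v\in S,\ v\ne u}\frac{d_H(\theta,v)}{d_H(u,v)},\qquad \gamma(H)=\inf_{u\in S}\ \sup_\theta\ \Gamma_H(\theta,u).$$

Taking $v=-u$ shows that $\gamma(H)\le1$. We will also use the continuous function
$$\Delta(\theta,u)=\min_{v\in S}\{(1-\varepsilon)d_H(\theta,v)-\varepsilon d_H(u,v)\}.$$
It is positive when $\Gamma_H(\theta,u)>\varepsilon/(1-\varepsilon)$ and negative when $\Gamma_H(\theta,u)<\varepsilon/(1-\varepsilon)$.

**Lemma 1.** *Let $H\in\mathscr D$ and $\varepsilon/(1-\varepsilon)<\gamma(H)$. There exist $R,\eta>0$ and fits $\theta_1,\dots,\theta_k$ such that, for every $F=(1-\varepsilon)H+\varepsilon G$ with $G\in\mathscr G(H)$,*
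$$\operatorname{rdepth}(\theta,F)\le\max_j\operatorname{rdepth}(\theta_j,F)-\eta\qquad\text{whenever }\|\theta\|>R.$$

*Proof.* For each $u\in S$ some fit has $\Delta(\theta,u)>0$. By compactness there are $\theta_1,\dots,\theta_k$ and $\eta>0$ with $\max_j\Delta(\theta_j,u)\ge3\eta$ for all $u\in S$.

Given $\theta$, choose $j$ with $\Delta(\theta_j,\theta/\|\theta\|)\ge3\eta$ and put $u=(\theta-\theta_j)/\|\theta-\theta_j\|$. By uniform continuity there is an $R$ such that $\|\theta\|>R$ implies $\Delta(\theta_j,u)\ge2\eta$ and $d_H(\theta,u)\le\eta$. Since
$$(w^t\theta-y)\,w^tu=(w^t\theta_j-y)\,w^tu+\|\theta-\theta_j\|(w^tu)^2,$$
we have for every $v\in S$
$$d_G(\theta,u)\le d_G(\theta_j,u)\le d_G(\theta_j,v)+d_G(u,v).\tag{1}$$
The last term depends only on the $x$-marginal, so it equals $d_H(u,v)$. Hence
$$\begin{aligned}d_F(\theta_j,v)&\ge(1-\varepsilon)d_H(\theta_j,v)-\varepsilon d_H(u,v)+\varepsilon d_G(\theta,u)\\&\ge2\eta+\varepsilon d_G(\theta,u)\ \ge\ \eta+d_F(\theta,u)\ \ge\ \eta+\operatorname{rdepth}(\theta,F).\end{aligned}\tag{2}$$
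Now take the infimum over $v$. ∎

For $u\in S$ and $M\in\mathbb R$, let $G_M\in\mathscr G(H)$ be the law of $(x,y+Mw^tu)$ when $(x,y)\sim H$. Put $F_M=(1-\varepsilon)H+\varepsilon G_M$. The depth relative to $F_M$ is continuous, positive and vanishes at infinity, so its maximum is attained.

**Lemma 2.** *Let $H\in\mathscr D$, $\varepsilon\le\frac12$ and $\sup_\theta\Gamma_H(\theta,u)<\varepsilon/(1-\varepsilon)$. Then $\|T^*(F_M)\|\to\infty$ as $M\to\infty$.*

*Proof.* We have $d_{G_M}(\theta,v)=d_H(\theta-Mu,v)$. This tends to $1-d_H(u,v)$, uniformly in $v\in S$ and in $\theta$ on compact sets. Hence $\operatorname{rdepth}(\theta,F_M)$ converges uniformly on compact sets to the continuous function $\varepsilon+\Delta(\theta,u)<\varepsilon$. On the other hand,
$$\operatorname{rdepth}(Mu/2,F_M)\to\min_v\{(1-\varepsilon)d_H(u,v)+\varepsilon(1-d_H(u,v))\}=\varepsilon .$$
So a given compact set contains no deepest fit once $M$ is large. ∎

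**Theorem 1.** *For every $p\ge2$ and every $H\in\mathscr D$,*
$$\varepsilon_V^*(H)=\frac{\gamma(H)}{1+\gamma(H)}.$$

*Proof.* Lemma 1 gives the lower bound. If $\gamma(H)<1$, Lemma 2 gives the upper bound. Let $\gamma(H)=1$ and $\frac12<\varepsilon<1$. The deepest fits of $\varepsilon H+(1-\varepsilon)G_{-M}$ stay bounded by Lemma 1. The map $y\mapsto y+Mw^tu$ carries this distribution to $F_M$, so $T^*(F_M)=Mu+O(1)$. ∎

The uniform gap $\eta$ in Lemma 1 carries the result over to samples.

**Corollary 1.** *Let $H\in\mathscr D$ and $\varepsilon<\varepsilon_V^*(H)$. Draw $n$ independent observations from $H$, and select $\lfloor\varepsilon n\rfloor$ indices independently of them. With probability tending to one, all deepest fits satisfy $\|T^*\|\le R$, however the selected responses are altered.*

*Proof.* Inequality (1) holds for the empirical distribution of the altered cases whenever $v$ avoids the design points. The distances $d_H$ in (2) are replaced by empirical ones that involve only the unaltered cases or the design points of the altered ones. These converge uniformly, because double wedges form a Vapnik–Chervonenkis class. The last step of (2) costs at most $p/n$, since almost surely no vertical hyperplane contains $p$ design points. Thus (2) holds up to an $o_P(1)$ term that depends neither on $\theta$ and $v$ nor on the alterations. ∎

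For $H\in\mathscr H$ we have $d_H(\tilde\theta,v)=\frac12$ for all $v\in S$. Hence $\gamma(H)\ge\frac12$, and Theorem 1 recovers the bound $\frac13$ implied by [11]. The next bound needs neither a linear median nor any moments.

**Theorem 2.** *Every $H\in\mathscr D$ satisfies $1/p\le\varepsilon_V^*(H)\le\frac12$. In particular, $\varepsilon_V^*(H)=\frac12$ for every $H\in\mathscr D$ in simple regression.*

The proof, which is topological like those in [2, 8], can be found in the Appendix.

## 3. REGULAR DISTRIBUTIONS

**Definition 4.** A distribution $H\in\mathscr D$ is *regular* if its density $h$ is continuous and, with $f(x)=\int h(x,y)\,dy$,
$$f(x)\le C(1+\|x\|)^{-p},\qquad h(x,w^t\theta_0+e)\le f(x)g(e)$$
for some constant $C$, some fit $\theta_0$ and some function $g$ with $\int(1+|e|)g(e)\,de<\infty$.

Nonsingular gaussian distributions are regular. Skewness, heteroscedasticity and nonlinearity are all permitted within the envelope $g$. By dominated convergence, $f$, the conditional distribution function and the conditional mean $m(x)=E_H[y\mid x]$ are continuous.

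Regularity and $\gamma(H)$ are unaffected by regression transformations and by affine transformations of $x$. We may therefore take $\theta_0=0$. When studying a nonconstant $u\in S$, we may also assume that $u$ is the function $x_1$.

Write $x=(x_1,x')$. Let $E$ be the $p$-dimensional space of affine functions of $(x',y)$, and let $L\subset E$ be the hyperplane of those not involving $y$. The expression
$$N(t)=\iint|t(x',y)|\,h(0,x',y)\,dx'\,dy$$
is a norm on the continuous functions of $(x',y)$ of at most linear growth. The next two lemmas are stated in these coordinates.

**Lemma 3.** *If $H$ is regular, then $d_H(u+t,u+t')=(1+o(1))N(t-t')$ as $t,t'\to0$ in $E$.*

*Proof.* For fixed $(x',y)$, the two functions have opposite signs exactly when $x_1$ lies between $-t(x',y)$ and $-t'(x',y)$. Put $\omega=1+\|x'\|+|y|$. If $\|t\|,\|t'\|\le r$, then $|d_H(u+t,u+t')-N(t-t')|$ is at most
$$\|t-t'\|\iint\omega\sup_{|x_1|\le r\omega}|h(x_1,x',y)-h(0,x',y)|\,dx'\,dy.$$
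The integrand tends to zero with $r$. It is dominated by $C\omega(1+\|x'\|)^{-p}g(y)$, which is integrable on $\mathbb R^{p-2}\times\mathbb R$. The lemma follows because all norms on $E$ are equivalent. ∎

**Lemma 4.** *Let $H$ be regular, $b\in L$ and $\kappa\le1$. If $N(a-y)\ge\kappa N(a-b)$ for all $a\in L$, then $\sup_\theta\Gamma_H(\theta,u)\ge\kappa$.*

*Proof.* Suppose that the supremum is below some $\kappa'<\kappa$. For each $r>0$ the fit $\xi_r=u+r(b-y)$ then has a $v_r\in S\setminus\{u\}$ with $d_H(\xi_r,v_r)\le\kappa'd_H(u,v_r)$. The triangle inequality gives $(1-\kappa')d_H(u,v_r)\le d_H(u,\xi_r)$, which tends to zero with $r$. So $v_r$ is a positive multiple of $u+rc_r$, with $0\ne c_r\in L$ and $rc_r\to0$. Lemma 3 yields
$$N(b-c_r-y)\le(\kappa'+o(1))N(c_r),$$
which contradicts the hypothesis for $a=b-c_r$. ∎

To find $b$ we use a theorem of Bohnenblust [3]: *every hyperplane through the origin of a real $p$-dimensional normed space is the range of a linear projection of norm at most $2-2/p$.* We denote the reciprocal of this constant by
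$$\gamma_p=\frac p{2p-2}.$$

**Theorem 3.** *Let $p\ge2$ and let $H$ be regular.*

(a) *If $E_H[y\mid x]$ is an affine function of $x$, then $\varepsilon_V^*(H)=\frac12$.*

(b) *If $H\in\mathscr H$, then $\varepsilon_V^*(H)\ge\dfrac{3p-2}{7p-6}>\dfrac37$.*

(c) *In all cases, $\varepsilon_V^*(H)\ge\dfrac p{3p-2}>\dfrac13$.*

*Proof.* By Theorem 1 it suffices to show, for each $u\in S$, that $\sup_\theta\Gamma_H(\theta,u)$ is at least $1$, $(1+\gamma_p)/2$ and $\gamma_p$, respectively.

Let $u$ be the constant function $1$, and let $\theta$ be the horizontal fit at height $M$. Then
$$d_H(\theta,v)\ge H(w^tv<0,\ y<M)\ge\Big(1-\int_M^\infty g\Big)d_H(u,v),$$
so the supremum is 1. The constant $-1$ is treated in the same way.

Now let $u=x_1$, and write $m$ for the bounded function $m(0,x')$. If $m\notin L$, apply Bohnenblust's theorem to $L\subset L+\mathbb Rm$ with the norm $N$, and let $q\in L$ be the projection of $m$. If $m\in L$, put $q=m$. In both cases
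$$N(a-m)\ge\gamma_pN(a-q)\qquad\text{for all }a\in L.\tag{3}$$
Jensen's inequality gives $N(a-y)\ge N(a-m)$. Lemma 4 with $b=m$ now proves (a), and with $b=q$ it proves (c).

For (b), consider a continuous random variable $Y$ with median $\mu$ and mean $m$. Let $\mu_-$ and $\mu_+$ be its conditional means below and above $\mu$. The numbers $\mu$ and $2m-\mu$ lie in $[\mu_-,\mu_+]$, and their sum is $\mu_-+\mu_+$. By convexity, every real $a$ satisfies
$$2E|a-Y|\ge|a-\mu_-|+|a-\mu_+|\ge|a-\mu|+|a+\mu-2m|.$$
We apply this conditionally on $x=(0,x')$. By continuity the conditional median equals $w^t\tilde\theta$ at every $x$, so here it is a function $\mu\in L$. Using (3) and the triangle inequality, we obtain for all $a\in L$
$$2N(a-y)\ge N(a-\mu)+\gamma_pN(a+\mu-2q)\ge(1+\gamma_p)N(a-b),$$
where $b=[(1-\gamma_p)\mu+2\gamma_pq]/(1+\gamma_p)$. Lemma 4 completes the proof. ∎

Among regular linear models, part (a) covers symmetric errors, even if heteroscedastic. It also covers errors independent of $x$, even if skewed. Although the DR estimates a median, it is the shape of the conditional *mean* that enters here.

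## 4. SHARPNESS

Bohnenblust's constant is attained by the hyperplane $\sum t_j=0$ in $\ell_1^p$ (see Kobos [7]). Realizing this norm as $N$ is not enough for our purpose, because $\gamma(H)$ involves all fits, including those far from $u$. We therefore place the data on a curve for which the corresponding inequality holds globally.

Let $p\ge3$. Let $\mathscr T$ be the $(p+1)$-dimensional space spanned by $\cos(k\pi s/p)$ and $\sin(k\pi s/p)$ for $0\le k\le p$ and $k\equiv p\pmod2$. Put $\phi_1(s)=\sin\pi s$. Let $\phi_2,\dots,\phi_p$ be the nonzero spanning functions with $k<p$, ordered so that $\phi_p=1$ for even $p$ and $\phi_p=\cos(\pi s/p)$ for odd $p$. Note that $\phi_p$ vanishes at no integer.

Let $K$ be the law of
$$z(s)=\big(\phi_1(s),\dots,\phi_{p-1}(s),-\cos\pi s\big)/\phi_p(s)$$
for $s$ uniform on $[0,p)$. We identify $\xi=(\beta,\tau)$ with
$$\xi(s)=\phi_p(s)\,\xi(z(s))=\sum_i\beta_i\phi_i(s)+\tau\cos\pi s\ \in\mathscr T.$$
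Then $p\,d_K(\xi,\xi')$ is the length of the set $\{\xi\xi'<0\}$ on the circle $\mathbb R/p\mathbb Z$. The hyperplane $u=x_1$ becomes $\sin\pi s$. We need three facts.

(F1) *A nonzero $\xi$ has at most $p$ zeros on the circle, and its number of sign changes has the parity of $p$.* Indeed, $e^{i\pi s}\xi(s)$ is a polynomial of degree at most $p$ in $e^{2\pi is/p}$, and $\xi(s+p)=(-1)^p\xi(s)$. Consequently $K$ gives no mass to hyperplanes, and only multiples of $u$ vanish at all integers. It follows that $d_K(u,\xi)>0$ unless $\xi$ is a positive multiple of $u$.

(F2) *The function $\Pi_\rho(s)=\prod_{j=1}^p\sin(\pi(s-\rho_j)/p)$ belongs to $\mathscr T$, and it is vertical if $\sigma=\sum_j(\rho_j-j)$ is zero.* Indeed, its term of highest frequency is a multiple of $\sin(\pi s-\pi\sigma/p)$.

(F3) *If $\xi\ne0$ has fewer than $p$ sign changes, some vertical $v$ has the same sign almost everywhere.* To see this, take $v=\pm\Pi_\rho$, where $\rho$ lists the sign changes of $\xi$ and is completed by pairs of equal entries. There is at least one pair, and it can be placed so that $\sigma=0$.

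**Lemma 5.** *For every fit $\xi$ there is a vertical $v$ with $d_K(u,v)>0$ and $d_K(\xi,v)\le\gamma_p\,d_K(u,v)$.*

*Proof.* Let $A=\{\xi u<0\}$, which has length $|A|>0$. By (F3) we may assume that $\xi$ has $p$ sign changes, so that it has the sign of $\pm\Pi_\rho$. Moving one zero along an arc reverses the sign on that arc. If the zero reaches a neighboring zero, the resulting sign pattern is that of a vertical hyperplane, by (F3).

We construct $p$ arcs $J_j$ with disjoint interiors such that reversing the sign of $\xi$ on $J_j$ alone gives the sign pattern of a vertical $v_j$, and such that
$$\ell:=\sum_j|J_j|\le p|A|.\tag{4}$$

If $|A|\ge1$, take the arcs between consecutive zeros of $\xi$. Then $\ell=p$.

If $|A|<1$, each interval $(j,j+1)$ contains a point $s_j$ where $\xi u>0$, and we choose $s_0=s_p-p$. Then $\xi$ has exactly one zero $\rho_j$ in each $(s_{j-1},s_j)$, and there $A$ is the interval between $j$ and $\rho_j$. Hence $|A|=\sum|\rho_j-j|\ge|\sigma|$. Move $\rho_j$ in the direction of $-\sigma$, stopping after a distance $|\sigma|$ or at the next zero, whichever comes first. Let $J_j$ be the arc traversed. By (F2) or (F3) the new pattern is vertical. The arcs lie in different gaps between zeros, and (4) holds.

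In both cases $p\,d_K(\xi,v_j)=|J_j|$ and $p\,d_K(u,v_j)=|A|+|J_j|-2|A\cap J_j|$. Summing over $j$ and using (4),
$$p\sum_jd_K(u,v_j)\ge(p-2)|A|+\ell\ge\frac{2p-2}p\,\ell=\frac p{\gamma_p}\sum_jd_K(\xi,v_j).$$
The left side is positive, so one of the $v_j$ has the required properties. ∎

The distribution $K$ has no density and does not have a linear median. The Appendix removes both defects, which leads to the following result.

**Theorem 4.** *For every $p\ge3$,*
$$\inf_{H\in\mathscr H\ \mathrm{regular}}\varepsilon_V^*(H)=\frac{3p-2}{7p-6}\qquad\text{and}\qquad\inf_{H\ \mathrm{regular}}\varepsilon_V^*(H)=\frac p{3p-2}.$$
*Both infima are approached by distributions with gaussian tails.*

Table I collects the worst cases given by Theorems 2–4.

**TABLE I.** Infimum of $\varepsilon^*_V(H)$ over regular distributions

| | $p=2$ | $p=3$ | $p=4$ | $p=10$ | $p\to\infty$ |
|---|---|---|---|---|---|
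| Linear conditional mean | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Linear conditional median | 1/2 | 7/15 | 5/11 | 7/16 | 3/7 |
| Neither assumed | 1/2 | 3/7 | 2/5 | 5/14 | 1/3 |

It is instructive to compare this with $L^1$ regression, which minimizes $E_F[|y-w^t\theta|-|y|]$. Suppose that $E\|x\|<\infty$. As $\|\theta\|\to\infty$, the clean part contributes $(1-\varepsilon-o(1))E|w^t\theta|$ to this objective, and vertical contamination contributes at least $-\varepsilon E|w^t\theta|$. The objective vanishes at $\theta=0$, so $L^1$ stays bounded for all $\varepsilon<\frac12$. Thus for every $p\ge3$ there are regular $H\in\mathscr H$ at which $L^1$ withstands more vertical contamination than the DR. This reverses their order under unrestricted contamination, where the breakdown values are $0$ and $\frac13$ [11].

## 5. CONCLUSIONS

At any distribution with a strictly positive density, the double wedge metric determines how much vertical contamination the deepest regression can bear. In simple regression the threshold is that of the univariate median. In multiple regression, at regular distributions, the same is true when the conditional mean is linear. Skewness that varies with $x$ can lower the threshold, but it stays above $\frac37$ at all regular distributions with a linear conditional median.

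These results concern boundedness only, and the radius $R$ depends on $H$ and $\varepsilon$. For $p\ge3$ we have not determined the infimum of $\varepsilon_V^*$ over all of $\mathscr H$ without regularity. It lies between $\frac13$ and $(3p-2)/(7p-6)$.

## APPENDIX

*Proof of Theorem 2.* By Theorem 1 we must show that $\gamma(H)\ge1/(p-1)$. Suppose instead that $\sup_\theta\Gamma_H(\theta,u)<\kappa<1/(p-1)$ for some $u\in S$.

Let $V$ be the $(p-1)$-dimensional space of vertical elements of $\mathbb R^{p+1}$ orthogonal to $u$. For $r>0$ consider the hemisphere
$$B=\{t=(\beta,\tau);\ t\perp u,\ \|t\|=r,\ \tau\ge0\}.$$
It is homeomorphic to a ball of dimension $p-1$, and its boundary is a sphere around the origin of $V$. For $t\in B$ put
$$W(t)=\{c\in V;\ d_H(u+t,u+c)<\kappa\,d_H(u,u+c)\}.$$

On the boundary of $B$ we have $t\in W(t)$. Elsewhere $u+t$ is a fit, so some $v\in S$ satisfies $d_H(u+t,v)<\kappa d_H(u,v)$. Then $(1-\kappa)d_H(u,v)<d_H(u,u+t)$. For $r$ small enough this forces $v^tu>0$, so that $v$ is a positive multiple of $u+c$ with $c\in W(t)$. Hence no $W(t)$ is empty.

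Next we show that $0\notin\operatorname{conv}W(t)$. Otherwise, by Carathéodory's theorem, $u$ is a convex combination of $v_i=u+c_i$ with $c_1,\dots,c_k\in W(t)$ and $k\le p$. At almost every point, the number $\nu$ of the $v_i$ whose sign differs from that of $u$ is then at most $k-1$. The number whose sign differs from that of $u+t$ is either $\nu$ or $k-\nu\ge1$, and so it is at least $\nu/(p-1)$. Integration gives
$$\sum_id_H(u+t,v_i)\ge\frac1{p-1}\sum_id_H(u,v_i),$$
contradicting $c_i\in W(t)$.

The sets $\{t;\ c\in W(t)\}$, for $c\in V$, form an open cover of $B$. A partition of unity therefore yields a continuous map $\psi:B\to V\setminus\{0\}$ with $\psi(t)\in\operatorname{conv}W(t)$. On the boundary, the segment from $t$ to $\psi(t)$ lies in $\operatorname{conv}W(t)$ and avoids the origin. Thus the inclusion of the boundary sphere in $V\setminus\{0\}$ is homotopic to a map that extends over $B$, and hence to a constant. This is impossible. ∎

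*Proof of Theorem 4.* The lower bounds are in Theorem 3. We use the notation of Section 4, with $E$ and $L$ as in Section 3.

(i) *The local norm of $K$.* Give $t\in E$ the coordinates $t_j=(-1)^jt(j)$, $j=1,\dots,p$. By (F1) this identifies $E$ with $\mathbb R^p$. The function $\cos\pi s$ becomes $\mathbf 1=(1,\dots,1)^t$. Summing a geometric series shows that the functions of lower frequency have coordinate sum zero. So $\sum t_j=p\tau$ and $L=\{\sum t_j=0\}$.

By the implicit function theorem, for small $t$ the zeros $\rho_j(t)$ of $u+t$ are continuously differentiable, with $\rho_j(0)=j$ and differential $-t_j/\pi$ at the origin. Therefore, as $t,t'\to0$,
$$d_K(u+t,u+t')=\frac1p\sum_j|\rho_j(t)-\rho_j(t')|=\frac{1+o(1)}{\pi p}\,\|t-t'\|_1.\tag{5}$$

(ii) *Smoothing.* For $n\ge2$, let $K_n$ be the law of $z(s)+Z/n$. Here $s$ is uniform on $\{s\in[0,p);\ |\phi_p(s)|\ge1/n\}$, and $Z$ is independent of $s$ with a continuous density supported by the unit ball. Then $K_n$ has a continuous density with compact support, and $K_n\to K$ weakly. Since $K$ gives no mass to hyperplanes,
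$$d_{K_n}(\xi_n,\zeta_n)\to d_K(\xi,\zeta)\qquad\text{if }\xi_n\to\xi\ne0\text{ and }\zeta_n\to\zeta\ne0.\tag{6}$$

Moreover, the estimate (5) holds for $K_n$ as $n\to\infty$ and $t,t'\to0$ jointly. Indeed, conditionally on $Z$, the translation adds constants of size $O(1/n)$ to the affine functions $u+t$ and $u+t'$. These constants differ by $O(\|t-t'\|/n)$, uniformly in $Z$. The restriction on $s$ removes only a shrinking arc away from the integers, so it changes the distance by a factor $1+o(1)$.

(iii) *The distributions.* For $(x,y)\sim K_n$, let $K_n'$ be the law of $(x,\,y+nx_1)$ and $K_n''$ the law of $(x,\,-(y+nx_1)/n)$. With $\Phi$ the standard gaussian distribution on $\mathbb R^p$, put
$$H_n=\Big(1-\frac1n\Big)\frac{K_n'+K_n''}2+\frac1n\Phi,\qquad\bar H_n=\Big(1-\frac1n\Big)K_n'+\frac1n\Phi.$$
Each has a continuous density lying between two positive multiples of the gaussian density, so both are regular. Under $H_n$ the two signs of $y$ are equally likely given $x$, so $H_n\in\mathscr H$.

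A fit $\xi$ pulls back to hyperplanes $\xi'$ and $\xi''$ under the two maps above, while vertical hyperplanes are unchanged. Thus $d_{K_n'}(\xi,v)=d_{K_n}(\xi',v)$ and $d_{K_n''}(\xi,v)=d_{K_n}(\xi'',v)$ for vertical $v$. Writing $\xi'=(\beta,\tau)$ with $\tau>0$, we have
$$\xi=\xi'+n\tau u,\qquad\xi''=\big(\beta+(n+1)\tau u,\ -\tau/n\big).\tag{7}$$

We claim that every sequence of fits $\xi_n$, indexed by any infinite set of integers, has a subsequence along which there are vertical $v_n$ with $D_n=d_{K_n}(u,v_n)>0$ and
$$\begin{aligned}d_{K_n}(\xi_n',v_n)&\le(\gamma_p+o(1))D_n,\\ d_{K_n}(\xi_n'',v_n)&\le(1+o(1))D_n,\\ d_\Phi(\xi_n,v_n)&=O(D_n).\end{aligned}\tag{8}$$
Both $d_{H_n}(u,v_n)$ and $d_{\bar H_n}(u,v_n)$ are at least $(1-1/n)D_n$. So the claim gives
$$\limsup_n\gamma(H_n)\le\frac{1+\gamma_p}2,\qquad\limsup_n\gamma(\bar H_n)\le\gamma_p,$$
and the theorem follows from Theorem 1.

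(iv) *Proof of the claim.* Normalize so that $\|\xi_n'\|=1$, and pass to a subsequence with $\xi_n'\to\zeta$. There are three cases.

First suppose that $\zeta$ is not vertical. Let $v_n=v$ be given by Lemma 5 for $\zeta$. By (7), the direction of $\xi_n''$ tends to $u$. Since $D_n\to d_K(u,v)>0$, (8) follows from (6).

Next suppose that $\zeta$ is vertical and $\zeta\ne u$. Take $v_n=\zeta$. Then $D_n\to d_K(u,\zeta)>0$, and the first and third bounds in (8) are clear. If $\zeta=-u$, then $D_n=1$ and the second is trivial. Otherwise $\xi_n''=\zeta+(n+1)\tau_nu+o(1)$, so every limiting direction $\zeta''$ of $\xi_n''$ is a nonnegative combination of $\zeta$ and $u$. Hence $\zeta''\zeta<0$ implies $u\zeta<0$, and the second bound follows from (6).

Finally suppose that $\zeta=u$. Rescale so that $\xi_n'=u+t$ with $t\to0$ in $E$, omitting the index $n$. Write $t=b+\tau\mathbf 1$ with $\sum b_i=0$, and choose $j$ with $b_j\le0$. With $e_j$ the $j$th coordinate vector, put
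$$c=t-p\tau e_j\in L,\qquad v_n=u+c.$$
The coordinates of $c$ sum to zero and $c_j\le-(p-1)\tau$, so $\|c\|_1\ge2(p-1)\tau>0$. It follows that
$$\|t-c\|_1=p\tau\le\gamma_p\|c\|_1,\qquad\|b-c\|_1=2(p-1)\tau\le\|c\|_1.$$
By (7), $\xi_n''$ is a positive multiple of $u+\alpha(b-\tau\mathbf 1/n)$, where $\alpha=1/(1+(n+1)\tau)\in(0,1)$. We have
$$\|\alpha(b-\tau\mathbf 1/n)-c\|_1\le\alpha\|b-c\|_1+(1-\alpha)\|c\|_1+p\tau/n\le(1+1/n)\|c\|_1.$$
Together with (5) for $K_n$, these estimates give the first two bounds in (8). Lastly, $\xi_n$ is a positive multiple of $u+t/(1+n\tau)$, and $\|t\|_1\le2\|c\|_1$. So the third bound follows from Lemma 3 applied to $\Phi$. ∎
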